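# CONVEX PRICE SCHEDULES ARE ASYMPTOTICALLY OPTIMAL FOR PARALLEL DECOMPOSITION WITH MANY RESOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider block-angular convex programs in which $K$ blocks use bounded amounts of $M$ resources and one convex function, applied to every resource, couples the blocks. Price-directive decomposition is compared with the class of *all* parallel protocols whose messages have $\exp(o(M))$ bits, with no limit on local computation.

First, for every such coupling, every fixed $K$, and every fixed number of rounds $R$, we identify a number $V_R$ such that no protocol has worst-case error below $V_R-o(1)$ as $M\to\infty$. A deterministic price method with the same number of rounds comes within any prescribed tolerance of $V_R$ for every $M$. It offers each block its own convex price schedule for each resource, computed from the past usage of that resource alone, and averages the exact block responses with fixed weights.

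Second, we give explicit schedules for resource sharing. With $T\sim\ln K/\ln\ln K$, they reduce the average overload of a feasible problem to $(1+o(1))T/R$ as $K\to\infty$. For $R\ge T$ and sufficiently large $M$, no protocol improves the constant. They also solve max–min resource sharing to relative accuracy $\varepsilon$ in $O(T\varepsilon^{-1}\ln M)$ rounds. This order is optimal when $\varepsilon\le1/12$, $M$ exceeds a fixed polynomial in $K/\varepsilon$, and messages have at most $\exp(M^{1/4})$ bits.

KEY WORDS. Block-angular programs, communication complexity, coordination complexity, isotonic regression, max–min resource sharing, price-directive decomposition, price schedules

## 1. Introduction.

This paper asks whether anything is gained by coordinating the blocks of a convex program through messages other than prices. Grigoriadis and Khachiyan [11] measured price-directive decomposition (PDD) by its *coordination complexity*, the number of parallel rounds of block optimization, and proved nearly matching bounds within two classes of PDD methods. Their lower bounds do not apply to decomposition in general: their hard instances are solved at once if every block spreads its flow evenly. We compare prices with arbitrary communication. When there are many resources and prices may depend on the quantity bought, the two turn out to have the same worst-case power, round for round.

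**1.1. The problem.** There are $K\ge2$ blocks and $M\ge 2$ resources. Block $k$ consists of a nonempty convex compact set $B^k$, a continuous convex cost $c^k$, and an affine *usage map* $f^k:B^k\to[0,1]^M$. For $x=(x^1,\dots,x^K)$, the usage of resource $m$ is the vector

$$f_m(x)=\big(f^1_m(x^1),\dots,f^K_m(x^K)\big)\in[0,1]^K .$$

A *coupling* is a pair $(\psi,Y)$, where $\psi:\mathbb R^K\to\mathbb R$ is convex and $Y\subseteq[0,1]^K$ is nonempty, convex and compact. We denote by $G>0$ a bound on the absolute values of the coordinates of all subgradients of $\psi$ at points of $[0,1]^K$. Put

$$F(x)=\sum_{k=1}^Kc^k(x^k)+\frac1M\sum_{m=1}^M\psi(f_m(x)),$$

$$(\mathcal P)\qquad F^*=\min\{F(x)\mid x^k\in B^k\ \text{for all }k,\ \ f_m(x)\in Y\ \text{for all }m\}.$$

We consider only instances for which $(\mathcal P)$ is feasible. The *error* of any $x\in B^1\times\dots\times B^K$ is $F(x)-F^*$. For $Y=[0,1]^K$ this is the usual optimality gap. If the costs are zero and $\psi$ vanishes on $Y$, it measures constraint violation.

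Our main examples are the two resource sharing problems. Let $\varphi^k:B^k\to\mathbb R^M_+$ be continuous, and let $e$ be the vector of ones.

- In the *min–max* problem of [11], the $\varphi^k_m$ are convex and $\lambda^*=\min_x\max_m\sum_k\varphi^k_m(x^k)$. Call it *normalized* if $\lambda^*\le1$. We replace $B^k$ by $\{(x^k,y)\mid x^k\in B^k,\ \varphi^k(x^k)\le y\le e\}$.
- In the *max–min* problem of [12], the $\varphi^k_m$ are concave and $\lambda^*=\max_x\min_m\sum_k\varphi^k_m(x^k)$. Call it *normalized* if $\lambda^*\ge1$. We replace $B^k$ by $\{(x^k,y)\mid x^k\in B^k,\ 0\le y\le\varphi^k(x^k),\ y\le e\}$.

In both cases we take $f^k=y$ and zero costs. A normalized instance then has a point at which every $f_m$ lies in the unit simplex $\Delta=\{y\in\mathbb R^K_+\mid\sum_ky^k=1\}$. No bound on the $\varphi^k$ is needed.

**1.2. Protocols and price methods.** In an *$(R,L)$-protocol*, each block initially knows only its own data and the coupling. In each of the rounds $1,\dots,R-1$, the blocks simultaneously broadcast messages of $L\ge1$ bits. In round $R$, block $k$ outputs a point of $B^k$. Local computation is unlimited, and shared randomness is allowed. A coordinator without private data adds nothing, since every block can simulate it.

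A *price method* with $R$ rounds is specified by weights $\alpha^k_t\ge0$ with $\sum_{t=1}^R\alpha^k_t=1$, and by *marginal prices*

$$h^k_t(u_1,\dots,u_{t-1};s),\qquad u_i\in[0,1]^K,\quad s\in[0,1],$$

that are continuous and nondecreasing in $s$. It performs Steps 1 and 2 for $t=1,\dots,R$, and then Step 3.

*Step 1 (Compute schedules).* For each block $k$ and resource $m$, set

$$p^k_{t,m}(s)=\int_0^sh^k_t\big(f_m(x_1),\dots,f_m(x_{t-1});s'\big)\,ds'.$$

*Step 2 (Block optimization).* Each block computes an exact minimizer $x^k_t$ over $B^k$ of

$$\alpha^k_tc^k(x^k)+\frac1M\sum_mp^k_{t,m}\big(f^k_m(x^k)\big),$$

and reports its usage if $t<R$.

*Step 3 (Average).* Block $k$ outputs $\bar x^k=\sum_t\alpha^k_tx^k_t$.

Every block problem is convex, and the pricing rule never looks at two resources together. For comparison, unrestricted PDD [11] offers all blocks the same linear schedule, and restricted PDD makes that schedule infinite above a common cap.

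**1.3. Background.** For fixed accuracy, [11] solves the min–max problem in $O(\min\{M\ln M,\,K\ln^2M\})$ rounds and shows that restricted PDD needs $\Omega(\min\{K,M\})$. For the max–min problem, [12] gives $O(M(\ln M+\varepsilon^{-2}))$ rounds with linear prices. Later methods reduce the total number of block optimizations by treating the blocks sequentially [8], [17]. The lower bounds of Klein and Young [15] also concern linear prices. Explicitly given packing and covering linear programs can be solved in polylogarithmically many parallel steps at fixed accuracy; see Diakonikolas and Kornowski [9] for recent bounds. These depend on the number of columns, which is unbounded for general blocks. Decomposition by price schedules goes back at least to Jennergren [14].

The informational efficiency of prices is a classical subject. Mount and Reiter [16] and Nisan and Segal [18] show that suitable prices are minimal messages for *verifying* an efficient allocation. For the number of rounds needed to *find* a solution of a distributed convex problem, Arjevani and Shamir [3] proved lower bounds under a linear span assumption and asked for multi-round bounds without it. Unconditional round lower bounds for matchings and auctions were given by Alon et al. [2] and Assadi [4]. We use their idea of hiding the relevant subproblem among decoys, together with information-theoretic round elimination [19].

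Several other ideas are borrowed. Repeated exchange of conditional expectations is the process studied in agreement theorems [1], [10]. The duality between martingale inequalities and pathwise inequalities is developed in [6], and a related duality underlies the universality of mirror descent [21]. The projection in Lemma 2 is isotonic regression [5]. Our explicit schedule is related to proportional response [7], Bregman ADMM [22], and the area-convex methods of Sherman [20] and Jambulapati and Tian [13]. The last two obtain error of order $1/R$, up to logarithms, for box–simplex games.

**1.4. Results.** In Section 2 we define a number $V_R=V_R(\psi,Y)$ by a forecasting problem for a single resource. Write

$$\Lambda=4R\ln(KRLM).\tag{1.1}$$

Our main result consists of two statements, valid for every coupling.

- For every $\eta>0$, a deterministic price method with $R$ rounds and $O(M)$-bit messages has error at most $V_R+\eta$ on all instances (Theorem 1).
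- If $M\ge\Lambda$, every $(R,L)$-protocol has worst-case expected error at least $V_R-2KG\sqrt{\Lambda/M}$ (Theorem 2).

Thus, for fixed $K$ and $R$ and $\ln L=o(M)$, price methods lose neither a round nor a constant factor in the error as $M\to\infty$. Exchanging Hessians, cutting planes or large sets of columns cannot improve the limiting worst case.

Theorem 3 transfers this to hard constraints, including the problem of [11]. Suppose that an $(R,L)$-protocol achieves maximum load $1+\varepsilon$, with probability at least $1/2$, on normalized min–max instances with $M$ resources. Then an $R$-round price method achieves $1+\varepsilon+\eta$ on those with up to $\eta^2M/(289K^3\Lambda)$ resources.

In Section 3 we give explicit schedules. Let $T>0$ be defined by

$$(1+T)\ln(1+T)-T=\ln K,\tag{1.2}$$

so that $T\sim\ln K/\ln\ln K$. On normalized min–max instances, our first algorithm has average overload at most $\frac K{K-1}\,T/R$, and the corresponding value is $V_R=(1+o(1))\min\{1,T/R\}$ as $K\to\infty$. Our second algorithm solves the normalized max–min problem to accuracy $\varepsilon$ in

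$$O\big(T\varepsilon^{-1}\ln M\big)\tag{1.3}$$

rounds. Normalization can be removed by running $O(\varepsilon^{-1}\ln M)$ copies in parallel. We know of no earlier bound for general concave blocks that is polylogarithmic in both $K$ and $M$. No protocol improves the order of (1.3) if $\varepsilon\le1/12$, $\ln L\le M^{1/4}$, and $M\ge(K/\varepsilon)^8$ is large enough. By comparison, on the instance of [11, Section 3.5] with $M=K$, restricted PDD uses at most $r$ resources after $r$ iterations, so it needs $\Omega(K)$ iterations for either task.

These results have three limitations. Our block solver is exact and is stronger than that of [11]. The schedules of Theorem 1, unlike those of Section 3, are obtained nonconstructively. Finally, the lower bounds use blocks with descriptions longer than a message, as they must, since otherwise each block could broadcast its data.

## 2. General couplings and optimal price schedules.

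Section 2.1 defines $V_R$, and Section 2.2 shows that price methods attain it. Sections 2.3 and 2.4 treat arbitrary protocols.

**2.1. Forecasts and the value $V_R$.** An *information structure* $\mathcal S$ is a finitely supported random element

$$\omega=(\sigma_1,\dots,\sigma_R,\xi),\qquad \sigma_t=(\sigma^1_t,\dots,\sigma^K_t),\quad \xi\in Y .$$

Think of $\xi$ as the optimal usage of one resource. Block $k$ learns the signal $\sigma^k_t$ in round $t$, and the other blocks learn it one round later. Its *forecast* of its own usage is

$$\xi^k_t=\mathbb E[\xi^k\mid\sigma_{<t},\sigma^k_t].$$

For weights $\alpha$ as in Section 1.2, put $\bar\xi^k=\sum_t\alpha^k_t\xi^k_t$ and

$$v_{\mathcal S}(\alpha)=\mathbb E\big[\psi(\bar\xi)-\psi(\xi)\big],\qquad V_R=\sup_{\mathcal S}\min_\alpha v_{\mathcal S}(\alpha).\tag{2.1}$$

LEMMA 1. *There are weights $\alpha$ such that $v_{\mathcal S}(\alpha)\le V_R$ for all $\mathcal S$. If $\psi$ and $Y$ are invariant under permutations of the blocks, then $\alpha^k_t$ may be taken independent of $k$.*

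*Proof.* Each $v_{\mathcal S}$ is convex and continuous on a product of simplices. A finite convex combination of such functions is again of this form: choose a structure at random and include the choice in every $\sigma^k_1$. By the minimax theorem, any finitely many of the compact sets $\{\alpha\mid v_{\mathcal S}(\alpha)\le V_R\}$ have a common point. Hence all of them do. Their intersection is convex, and in the symmetric case it is invariant under permutations, so we may average over permutations. □

*Example.* Let $K=2$, $\psi(y)=(y^1-y^2)^2$, and let $Y$ be the diagonal of the square. This is the problem of finding nearby points in two intersecting convex sets. The $\xi^1_t-\xi^2_t$ are martingale differences. Each is obtained from the $t$-th increment of $\mathbb E[\xi^1\mid\sigma_{\le t}]$ by a difference of two orthogonal projections, an operator of norm at most 1. Uniform weights therefore give $V_R\le1/(4R^2)$. Conversely, take symmetric weights from Lemma 1, let $\xi^1=\xi^2$ be a fair bit, and reveal it to block 1 in the round of largest weight. This gives $V_R=1/(4R^2)$.

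**2.2. A price method with error $V_R+\eta$.**

THEOREM 1. *For every coupling, every $R$, and every $\eta>0$, there is a deterministic price method with $R$ rounds whose error is at most $V_R+\eta$ on every instance of $(\mathcal P)$. Its weights and marginal prices do not depend on $M$. The usages may be reported with a number of bits per resource that does not depend on $M$.*

The proof uses two lemmas. Duality will produce responses that pass every *monotone* test of being conditional expectations. The first lemma shows that true conditional expectations do at least as well against any linear functional. This is why convex schedules suffice.

LEMMA 2. *Consider real functions on a finite totally ordered set, with inner product $\langle a,b\rangle=\sum_jw_ja_jb_j$, where all $w_j>0$. Let $d$ be nondecreasing, and suppose that $\langle H,a-d\rangle\ge0$ for every nondecreasing $H$. Then for every $q$ there is a partition of the set such that the operator $P$ of $w$-weighted averaging over its cells satisfies*

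$$\langle q,Pa\rangle\ge\langle q,d\rangle .$$

*Proof.* Let $\hat q$ be the projection of $q$ onto the cone of nondecreasing functions. Since $d$ lies in this cone, $\langle q-\hat q,d\rangle\le0$. Take the partition into level sets of $\hat q$. For a level set $I$, the function $\hat q+\tau1_I$ is nondecreasing for all small $\tau$ of either sign. Hence $\langle q-\hat q,1_I\rangle=0$, that is, $Pq=\hat q$. As $P$ is self-adjoint,

$$\langle q,Pa\rangle=\langle\hat q,a\rangle\ge\langle\hat q,d\rangle\ge\langle q,d\rangle.\qquad\square$$

LEMMA 3. *Let $\alpha$ be as in Lemma 1, and let $\eta>0$. There are marginal prices $h^k_t$, jointly continuous in all their arguments, such that for all $u_1,\dots,u_R\in[0,1]^K$ and $y\in Y$,*

$$\psi(\bar u)-\psi(y)+\sum_{t,k}h^k_t(u_{<t};u^k_t)\,(y^k-u^k_t)\le V_R+\eta,\tag{2.2}$$

*where $\bar u^k=\sum_t\alpha^k_tu^k_t$.*

*Proof.* Denote the left side by $\Gamma_h$. It is a continuous function on the compact set $\Omega=[0,1]^{KR}\times Y$. Suppose that no $h$ satisfies (2.2). Then the convex set of all $\Gamma_h$ is disjoint from the open convex set of continuous functions with maximum below $V_R+\eta$. A separating functional must be nonnegative, because the second set is closed under subtracting nonnegative functions. By the Hahn–Banach and Riesz theorems, there is thus a probability measure on $\Omega$ with $\mathbb E\,\Gamma_h\ge V_R+\eta$ for all $h$.

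The admissible $h$ form a cone containing zero. Therefore

$$\mathbb E[\psi(\bar u)-\psi(y)]\ge V_R+\eta,\tag{2.3}$$

$$\mathbb E\big[h(u_{<t};u^k_t)(y^k-u^k_t)\big]\ge0\tag{2.4}$$

for all $t,k$ and every continuous $h$ that is nondecreasing in its last argument. We turn this measure into an information structure.

Choose an integer $N>KG/\eta$, and put $\rho_j(s)=\max\{0,1-|Ns-j|\}$ for $j=0,\dots,N$. Given $(u,y)$, round each $u^k_t$ independently to $\tilde u^k_t$, taking the value $j/N$ with probability $\rho_j(u^k_t)$. This rounding is unbiased and moves each number by at most $1/N$. Let $u^\circ$ have coordinates $\sum_t\alpha^k_t\tilde u^k_t$, and choose $g\in\partial\psi(u^\circ)$ as a function of $\tilde u$.

Fix $t$, $k$, and a value $b$ of $\tilde u_{<t}$ of positive probability. For each $j$ such that the event $E_j=\{\tilde u_{<t}=b,\ \tilde u^k_t=j/N\}$ has probability $w_j>0$, set

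$$d_j=j/N,\qquad a_j=d_j+\mathbb E[y^k-u^k_t\mid E_j],\qquad q_j=\mathbb E[g^k\mid E_j].$$

Let $H$ be nondecreasing on these indices, and extend it monotonically to $0,\dots,N$. The function

$$h(u_{<t};s)=\Pr[\tilde u_{<t}=b\mid u_{<t}]\ \sum_jH_j\rho_j(s)$$

is admissible in (2.4), since its first factor is a product of functions $\rho_i$. For this $h$, inequality (2.4) reads $\langle H,a-d\rangle\ge0$. Lemma 2 supplies a partition with $\langle q,Pa\rangle\ge\langle q,d\rangle$.

Do this for all $t,k,b$. Let the signal $\sigma^k_t$ consist of $\tilde u_{<t}$ and the cell containing $N\tilde u^k_t$. Let $\xi=\mathbb E[y\mid\tilde u]$, which lies in $Y$. This defines an information structure $\mathcal S$.

The earlier signals $\sigma_{<t}$ are functions of $\tilde u_{<t}$, so $\xi^k_t=\mathbb E[y^k\mid\sigma^k_t]$. Since $|a_j-\mathbb E[y^k\mid E_j]|\le1/N$, the forecast $\xi^k_t$ is, on $E_j$, a constant within $1/N$ of $(Pa)_j$. Summing over $b$ gives

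$$\mathbb E[g^k\xi^k_t]\ge\mathbb E[g^k\tilde u^k_t]-G/N .$$

The subgradient inequality and Jensen's inequality now yield

$$\mathbb E\psi(\bar\xi)\ge\mathbb E\psi(u^\circ)+\sum_{t,k}\alpha^k_t\,\mathbb E\big[g^k(\xi^k_t-\tilde u^k_t)\big]\ge\mathbb E\psi(\bar u)-KG/N .$$

Also $\mathbb E\psi(\xi)\le\mathbb E\psi(y)$. By (2.3), $v_{\mathcal S}(\alpha)\ge V_R+\eta-KG/N>V_R$, contradicting Lemma 1. □

*Proof of Theorem 1.* Use the weights of Lemma 1 and the marginal prices of Lemma 3, with tolerance $\eta/2$. Let $x^*$ solve $(\mathcal P)$, and write $u_{t,m}=f_m(x_t)$ and $y_m=f_m(x^*)$. Optimality of $x^k_t$ along the segment towards $x^{*k}$, together with convexity of $c^k$, gives

$$\alpha^k_t\big(c^k(x^k_t)-c^k(x^{*k})\big)\le\frac1M\sum_mh^k_t(u_{<t,m};u^k_{t,m})\,(y^k_m-u^k_{t,m}).\tag{2.5}$$

Sum over $t$ and $k$. Because the costs are convex and the usage maps are affine,

$$F(\bar x)-F^*\le\frac1M\sum_m\Gamma_h(u_{1,m},\dots,u_{R,m},y_m)\le V_R+\eta/2.\tag{2.6}$$

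Rounding the reports changes only the history arguments of $h^k_t$ in (2.5). By uniform continuity, a precision independent of $M$ changes each value of $h^k_t$ by at most $\eta/(2KR)$. This adds at most $\eta/2$ to (2.6). □

**2.3. Lower bound on the error of all protocols.**

THEOREM 2. *Let $M\ge\Lambda$, with $\Lambda$ as in (1.1). For every coupling, the worst-case expected error of any $(R,L)$-protocol on instances with $M$ resources is at least*

$$V_R-2KG\sqrt{\Lambda/M}.$$

*This holds already for polyhedral blocks with zero costs.*

*Proof.* Fix an information structure $\mathcal S$. Draw independent copies $\omega_1,\dots,\omega_M$, one for each resource. Boldface letters $\boldsymbol\sigma_t,\boldsymbol\sigma^k_t,\boldsymbol\xi$ denote the corresponding $M$-tuples. For block $k$, define the labels

$$\ell^k_0=\boldsymbol\sigma^k_1,\qquad \ell^k_t=(\boldsymbol\sigma_t,\boldsymbol\sigma^k_{t+1})\ \ (0<t<R),\qquad \ell^k_R=(\boldsymbol\sigma_R,\boldsymbol\xi).$$

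Take a complete $n$-ary tree of depth $R$. Place these labels along a uniformly random root-to-leaf path, called the *true path*. Label the remaining nodes from the top down. A node of depth $t$ receives a fresh sample from the conditional law of $\ell^k_t$, given that $\ell^k_0,\dots,\ell^k_{t-1}$ equal the labels of its ancestors. The paths and the fresh samples use independent randomness for different blocks.

Each leaf label contains a value of $\boldsymbol\xi^k$, which is a vector in $[0,1]^M$. Let $B^k$ be the convex hull of these vectors, let $f^k$ be the identity, and let $c^k=0$. The true leaves form a feasible point, so

$$F^*\le\frac1M\sum_m\psi(\xi(\omega_m)).\tag{2.7}$$

We give each block its entire labeled tree, but not its true path.

LEMMA 4. *After $R-1$ rounds of $L$-bit messages, a given block can name its true leaf with probability at most $1/n+(R-1)K\sqrt{L/n}$.*

*Proof.* We use induction on $R$, for trees built from an arbitrary finitely supported law of $(\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_R,\boldsymbol\xi)$. By averaging, we may assume the protocol deterministic.

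Let $C^k_1,\dots,C^k_n$ be the labeled subtrees below the root of tree $k$, and let $j^k$ index the true one. Labels on and off the true path have the same conditional law given their ancestors. Hence, given $\boldsymbol\sigma^k_1$, the $C^k_i$ are independent, identically distributed, and independent of $j^k$. This proves the case $R=1$.

For $R>1$, write $C^k_{j^k}=(\boldsymbol\sigma_1,\mathcal T^k)$, where $\mathcal T^k$ is the true subtree with root label $\boldsymbol\sigma^k_2$. Given $\boldsymbol\sigma_1$, the trees $\mathcal T^k$ and their true paths form an instance of the same construction, of depth $R-1$.

Let $\pi^k$ be the first message of block $k$. By independence of the subtrees, mutual information satisfies

$$I(\pi^k;\boldsymbol\sigma_1,\mathcal T^k\mid\boldsymbol\sigma^k_1,j^k)=\frac1n\sum_iI(\pi^k;C^k_i\mid\boldsymbol\sigma^k_1)\le\frac Ln .$$

Moreover, $\pi^k$ is independent of $j^k$ given $\boldsymbol\sigma^k_1$. By Pinsker's inequality, the expected total variation distance between

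$$\operatorname{Law}(\pi^k\mid j^k,\boldsymbol\sigma_1,\mathcal T^k)\quad\text{and}\quad\operatorname{Law}(\pi^k\mid\boldsymbol\sigma^k_1)\tag{2.8}$$

is at most $\sqrt{L/n}$.

Generate the input in the following order. First draw $\boldsymbol\sigma_1$, all $j^k$, and the smaller instance with its true paths. The remainders of the trees are now independent, and the law of the $k$-th depends only on $(j^k,\boldsymbol\sigma^k_1)$. We may therefore continue independently for each $k$: draw $\pi^k$ from the first law in (2.8), and then draw the remainder of tree $k$ conditionally on $(j^k,\boldsymbol\sigma_1,\mathcal T^k,\pi^k)$.

Modify this experiment by drawing each $\pi^k$ from the second law in (2.8), completing the tree arbitrarily if the conditioning event is null. The joint distribution changes by at most $K\sqrt{L/n}$ in total variation.

In the modified experiment, the indices and first messages are independent of the smaller instance given $\boldsymbol\sigma_1$. Fix them and $\boldsymbol\sigma_1$. A block holding $\mathcal T^k$ can sample the rest of its tree privately and continue the protocol from round 2. This is a protocol with $R-2$ rounds of messages for the smaller instance, and the induction hypothesis completes the proof. □

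We return to Theorem 2. Let $\alpha$ minimize $v_{\mathcal S}$, with minimum $v$. The optimality condition on the product of simplices gives subgradients $g(\omega)\in\partial\psi(\bar\xi(\omega))$ such that

$$\mathbb E\big[g^k(\bar\xi^k-\xi^k_t)\big]\le0\qquad\text{for all }k,t.\tag{2.9}$$

Put $\gamma^2=\max_k\mathbb E(g^k)^2\le G^2$. For $\zeta\in[0,1]^M$, define the affine function

$$D^k(\zeta)=\frac1M\sum_mg^k(\omega_m)\big(\bar\xi^k(\omega_m)-\zeta_m\big).$$

Let $D^k_{\max}$ be the maximum of zero and the values of $D^k$ at the false leaves of tree $k$.

Condition on the true paths, which are independent of the $\omega_m$. Consider a false leaf, with vector $\zeta$, whose first node off the true path has depth $t$. Its labels from depth $t$ onward form a fresh sample given $(\boldsymbol\sigma_{<t},\boldsymbol\sigma^k_t)$. Hence the pairs $(\omega_m,\zeta_m)$ are independent and identically distributed, and

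$$\mathbb E[\zeta_m\mid\omega_m]=\xi^k_t(\omega_m).$$

By (2.9), the $M$ summands of $D^k(\zeta)$ have nonpositive mean. They are bounded by $G$ in absolute value and have second moment at most $\gamma^2$. Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, for $0<\beta\le1/G$ we get

$$\mathbb E\exp\big(\beta MD^k(\zeta)\big)\le\exp(M\beta^2\gamma^2).$$

There are $n^R-1$ false leaves. Summing over them and applying Jensen's inequality,

$$\mathbb ED^k_{\max}\le\frac{R\ln n}{\beta M}+\beta\gamma^2 .$$

Let block $k$ express its output $x^k$ as a convex combination of its leaves, and let $\theta^k$ be the weight of the true leaf. The block could name a leaf at random according to these weights. Taking $n=L(KRM)^2$, we obtain $\mathbb E\theta^k\le RK\sqrt{L/n}=1/M$ from Lemma 4.

Now $D^k(x^k)\le D^k_{\max}+G\theta^k$. The subgradient inequality therefore gives

$$F(x)\ge A-D,\quad\text{where}\quad A=\frac1M\sum_m\psi(\bar\xi(\omega_m)),\quad D=\sum_k(D^k_{\max}+G\theta^k)\ge0.\tag{2.10}$$

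Since $G\le1/\beta$ and $1+R\ln n\le\Lambda$,

$$\mathbb ED\le K\Big(\frac\Lambda{\beta M}+\beta\gamma^2\Big)\qquad(0<\beta\le1/G).\tag{2.11}$$

So far we have not used $M\ge\Lambda$. That assumption permits the choice $\beta=G^{-1}\sqrt{\Lambda/M}$. By (2.7), (2.10) and (2.11), the expected error on our random instance is then at least $v-2KG\sqrt{\Lambda/M}$. The supremum over $\mathcal S$ gives the theorem. □

**2.4. Hard coupling constraints.** The same construction applies when every resource must satisfy its constraint. In this subsection the costs are zero and distances are Euclidean.

THEOREM 3. *Let $Z\supseteq Y$ be a closed convex subset of $\mathbb R^K$. Suppose that on every instance with $M$ resources that is feasible for $Y$, a given $(R,L)$-protocol finds, with probability at least $1/2$, a point $x$ with $f_m(x)\in Z$ for all $m$. Then, for $\psi=\operatorname{dist}(\cdot,Z)^2$,*

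$$V_R(\psi,Y)\le260K^2\Lambda/M.\tag{2.12}$$

*Consequently, there is a deterministic price method with $R$ rounds which, on every feasible instance with $M'$ resources, achieves*

$$\max_m\operatorname{dist}(f_m(\bar x),Z)\le17K\sqrt{\Lambda M'/M}.$$

*Proof.* Use the notation of Section 2.3 for a structure with $v>0$. On the cube, $0\le\psi\le K$ and $\|\nabla\psi\|^2=4\psi$. Also $\psi(\xi)=0$. We may thus take $G=2\sqrt K$, and we have

$$\gamma^2\le4v,\qquad\mathbb EA=v,\qquad\operatorname{Var}A\le Kv/M .$$

With $\beta=1/(32K)$, inequality (2.11) gives $\mathbb ED\le32K^2\Lambda/M+v/8$.

If the protocol succeeds, then $F(x)=0$, so $A\le D$ by (2.10). In that case $A\le v/2$ or $D\ge v/2$. The inequalities of Chebyshev and Markov give

$$\frac12\le\frac{4K}{Mv}+\frac{64K^2\Lambda}{Mv}+\frac14\le\frac14+\frac{65K^2\Lambda}{Mv}.$$

This proves (2.12).

By Theorem 1, some price method makes the average of $\psi(f_m(\bar x))$ at most $289K^2\Lambda/M$. Each of the $M'$ terms is at most $M'$ times the average. □

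For the min–max problem, take $Y=\Delta$ and $Z=\{y\mid\sum_ky^k\le1+\varepsilon\}$. A load exceeds $1+\varepsilon$ by at most $\sqrt K\operatorname{dist}(f_m,Z)$, which gives the statement in Section 1.4.

## 3. Resource sharing and the entropic schedule.

Throughout this section $Y=\Delta$. Sections 3.1–3.4 develop two explicit price methods. Section 3.5 proves their optimality by estimating $V_R$.

**3.1. Potential function and price schedule.** Write $X_+=\max\{X,0\}$ and define the convex function

$$U(X)=(1+X_+)\ln(1+X_+)-X_+ .$$

Then $U'(X)=\ln(1+X_+)$, and $U(T)=\ln K$ by (1.2). Since $|U'(a)-U'(b)|\le\ln(1+|a-b|)$, we have, for all real $a$, all $d>-1$, and $\nu=\pm1$,

$$U(a+\nu d)-U(a)-\nu d\,U'(a)\le|d|\ln(1+|d|)\le d\ln(1+d).\tag{3.1}$$

To keep logarithms finite, put $\hat s=(1-1/K)s+1/K^2$. Applied coordinatewise, this map sends $\Delta$ into itself.

Consider one resource with usage history $u_1,u_2,\dots$. Define its *load*, *backlog*, and *shares* by

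$$S_t=\sum_k\hat u^k_t,\qquad X_t=X_{t-1}+S_t-1,\qquad z^k_{t+1}=\hat u^k_t/S_t,\tag{3.2}$$

starting from $X_0=0$ and $z^k_1=1/K$. For a sign $\nu=\pm1$, the marginal price is

$$h^k_t(s)=\nu\,U'(\nu X_{t-1})+\ln\frac{\hat s}{z^k_t}.\tag{3.3}$$

The first term is common to all blocks and is logarithmic in the backlog. The second charges a block for departing from its previous share.

LEMMA 5. *For all $r\ge0$, all $u_1,\dots,u_r\in[0,1]^K$, and all $y\in\Delta$,*

$$\sum_{t=1}^r\sum_kh^k_t(u^k_t)(\hat y^k-\hat u^k_t)\le\ln K-U(\nu X_r).$$

*Proof.* Substituting $\hat u^k_t=S_tz^k_{t+1}$ gives

$$\sum_k(\hat y^k-\hat u^k_t)\ln\frac{\hat u^k_t}{z^k_t}=(1-S_t)\ln S_t+\sum_k\hat y^k\ln\frac{z^k_{t+1}}{z^k_t}-S_t\sum_kz^k_{t+1}\ln\frac{z^k_{t+1}}{z^k_t}.$$

The last sum is a relative entropy and is nonnegative. Summed over $t$, the middle term telescopes to $\sum_k\hat y^k\ln(Kz^k_{r+1})\le\ln K$.

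Put $d=S_t-1$ and $a=\nu X_{t-1}$. The first term, together with the contribution of the common price, equals $-d\ln(1+d)-\nu d\,U'(a)$. By (3.1) this is at most $U(\nu X_{t-1})-U(\nu X_t)$, which also telescopes. □

**3.2. Algorithm $\mathcal A_+$ for the average overload.** Let

$$\psi_+(y)=\Big(\sum_ky^k-1\Big)_+ .$$

Algorithm $\mathcal A_+$ is the price method with weights $\alpha^k_t=1/R$ and marginal prices (3.3), taken with $\nu=+1$ and divided by $R\ln(1+T)$.

THEOREM 4. *For the coupling $(\psi_+,\Delta)$, Algorithm $\mathcal A_+$ has error at most $\frac K{K-1}\cdot\frac TR$. In particular, for a normalized min–max instance,*

$$\frac1M\sum_m\Big(\sum_k\varphi^k_m(\bar x^k)-1\Big)_+\le\frac K{K-1}\cdot\frac TR .$$

*Proof.* The tangent to $U$ at $T$ gives

$$\ln K-U(X)\le(T-X_+)\ln(1+T).$$

Furthermore,

$$y-u_t=\frac K{K-1}(\hat y-\hat u_t),\qquad \psi_+(\bar u)=\frac K{K-1}\cdot\frac{(X_R)_+}R,\qquad\psi_+(y)=0 .$$

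By Lemma 5, the left side of (2.2) is at most $\frac K{K-1}T/R$. The first inequality in (2.6) completes the proof. □

**3.3. Algorithm $\mathcal A_-$ for max–min resource sharing.** To control every resource, we raise the weight of those that have fallen behind.

Algorithm $\mathcal A_-(R)$:

*Step 0 (Initialization).* Give every resource the weight $w=1$, backlog $0$, and uniform shares.

*Step 1 (Compute schedules).* For every resource, use $w$ times the marginal price (3.3), with $\nu=-1$.

*Step 2 (Block optimization).* Solve the $K$ block problems of Section 1.2.

*Step 3 (Update).* Update every resource by (3.2). If its backlog is now at most $-3T$, end its current *epoch*: double its weight, reset its backlog to $0$, and reset its shares to uniform.

*Step 4 (Stopping criterion).* After $R$ rounds, return the average $\bar x$ of the block solutions. Otherwise go to Step 1. □

THEOREM 5. *Let $0<\varepsilon<1$. For a normalized max–min instance, Algorithm $\mathcal A_-$ with*

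$$R=\big\lceil2\varepsilon^{-1}(3T+1)\log_2(4M)\big\rceil$$

*returns a point satisfying $\sum_k\varphi^k_m(\bar x^k)\ge1-\varepsilon$ for all $m$.*

*Proof.* Take a point $x^*$ with $y_m=f_m(x^*)\in\Delta$ for all $m$. Let $w_{t,m}$ be the weight of resource $m$ in round $t$, and let $h^k_{t,m}$ be its unweighted marginal price. The costs are zero, so (2.5) gives

$$0\le\sum_m\sum_{t,k}w_{t,m}\,h^k_{t,m}(u^k_{t,m})\,(\hat y^k_m-\hat u^k_{t,m}).\tag{3.4}$$

Suppose resource $m$ completes $j_m$ epochs, and apply Lemma 5 to each of its epochs. By convexity, $U(3T)\ge3\ln K$. A completed epoch of weight $2^i$ thus contributes at most $-2\cdot2^i\ln K$ to (3.4). The final, possibly empty, epoch contributes at most $2^{j_m}\ln K$. The total for resource $m$ is at most $(2-2^{j_m})\ln K$. Hence

$$\sum_m2^{j_m}\le2M,\tag{3.5}$$

and no resource has more than $\log_2(4M)$ epochs.

Since $S_t>0$, a backlog falls by less than 1 in a round. The sum of $1-S_t$ over any epoch is therefore less than $3T+1$. It follows that

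$$\Big(1-\frac1K\Big)R\,\Big(1-\sum_kf^k_m(\bar x^k)\Big)=\sum_{t=1}^R(1-S_{t,m})\le(3T+1)\log_2(4M).$$

The claim follows from $1-1/K\ge1/2$ and $\varphi^k\ge f^k$. □

**3.4. Relative accuracy and the complexity of a coordination round.** A round of either algorithm takes $O(KM)$ arithmetic operations and logarithms outside the block solvers, or parallel time $O(\ln K)$. The coordinator needs only the total load of each resource. It can send the same $O(M)$ numbers to all blocks, since each block computes its own shares.

In Algorithm $\mathcal A_-$ it suffices to report usages with $O(\ln(KMR))$ bits each. Indeed, Lemma 5 applies to the reported values. While all weights are at most $2M$, the marginal prices and their derivatives are bounded by a polynomial in $K,M,R$. An inverse polynomial precision $\delta$ therefore perturbs (3.4) by at most $\ln K$. After every round, (3.5) then holds with right side $2M+1$, which keeps every weight at most $2M$ and sustains the induction. The final guarantee changes by at most $K\delta$.

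If the max–min problem is not normalized, one preliminary round computes

$$\lambda_0=\min_m\sum_k\max_{B^k}\varphi^k_m .$$

Averaging the $M$ maximizers in each block shows that $\lambda_0/M\le\lambda^*\le\lambda_0$. For $\lambda_0>0$, run $\mathcal A_-$ in parallel on the functions $\varphi^k/\mu$, for the $O(\varepsilon^{-1}\ln M)$ values $\mu=\lambda_0(1-\varepsilon)^i$ that cover this range. Abandon any run in which a weight exceeds $2M$. Some value satisfies $(1-\varepsilon)\lambda^*\le\mu\le\lambda^*$, and its run achieves at least $(1-\varepsilon)^2\lambda^*$. One more round selects the best run. This gives (1.3) for relative accuracy.

**3.5. Lower bounds on rounds for resource sharing.** Both bounds use the following information structure, with an integer $b\ge2$, a number $0<p<1$, and an integer $\tau$ such that $b^\tau\le K$.

An *owner* $\kappa$ is uniformly distributed on a set $C$ of $b^\tau$ *candidate* blocks, and $\xi$ is the unit vector of $\kappa$. In one *step*, split $C$ into $b$ equal parts in a fixed way.

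- With probability $p$, every candidate receives the signal 1.
- Otherwise the step is *typical*, and only the part containing $\kappa$ receives the signal 1.

All other blocks receive 0. The recipients of 1 form the new set $C$, and given the public signals the owner is uniform on it. We can perform at least $\tau$ steps.

A candidate receives 1 with probability $p+(1-p)/b$, and the owner always does. Thus a block receiving 1 forecasts $\big(|C|\,(p+(1-p)/b)\big)^{-1}$, where $C$ is the candidate set before the step, and a block receiving 0 forecasts zero. In a typical step the forecasts sum to

$$\frac1{bp+1-p}.\tag{3.6}$$

In an *idle* round, in which no new signal is given, all blocks have the same information and their forecasts sum to 1.

PROPOSITION 1. *As $K\to\infty$, uniformly in $R$,*

$$V_R(\psi_+,\Delta)=(1+o(1))\min\{1,T/R\}.$$

*Proof.* For any structure and weights, $\mathbb E\sum_k\bar\xi^k=1$. Hence

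$$v_{\mathcal S}(\alpha)=\mathbb E\Big(1-\sum_k\bar\xi^k\Big)_+\le1.\tag{3.7}$$

Next, substitute $u_t=\xi_t$ and $y=\xi$ in the bound on (2.2) obtained in Theorem 4. The price terms have mean zero, so $V_R\le\frac K{K-1}T/R$.

For the lower bound, take symmetric weights from Lemma 1, and set

$$p=\frac1{\ln K},\qquad b=\lceil\ln K\,\ln\ln K\rceil,\qquad\tau=\min\Big\{R,\Big\lfloor\frac{\ln K}{\ln b}\Big\rfloor\Big\}.$$

Perform steps in the $\tau$ rounds of largest weight, and leave the others idle. These rounds have total weight at least $\tau/R$. All steps are typical with probability at least $1-\tau p$. By (3.6) and (3.7),

$$V_R\ge(1-\tau p)\Big(1-\frac1{bp}\Big)\frac\tau R .$$

Finally, $\tau p\to0$, $bp\to\infty$, and $\lfloor\ln K/\ln b\rfloor\sim T$. □

By Theorem 2, the bound of Theorem 4 is therefore optimal among all protocols, including its leading constant, whenever $K\to\infty$, $R\ge T$, and $K\sqrt{\Lambda/M}=o(T/R)$.

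PROPOSITION 2. *There are absolute constants $c>0$ and $M_0$ with the following property. Let $0<\varepsilon\le1/12$, $M\ge\max\{M_0,(K/\varepsilon)^8\}$, and $\ln L\le M^{1/4}$. If an $(R,L)$-protocol achieves value at least $1-\varepsilon$, with probability at least $1/2$, on every normalized max–min instance with $K$ blocks and $M$ resources, then*

$$R\ge c\,T\varepsilon^{-1}\ln M .$$

*Proof.* Theorem 3 applies with $Z=\{y\mid\sum_ky^k\ge1-\varepsilon\}$ and

$$\psi(y)=\frac1K\Big(1-\varepsilon-\sum_ky^k\Big)_+^2 .$$

We bound $V_R$ from below, using symmetric weights from Lemma 1.

Let $\tau\ge1$ be the largest integer with $(2\tau)^\tau\le K$, so that $\tau=\Theta(T)$. Put $b=2\tau$ and $p=1/(2\tau)$. Then (3.6) is at most $2/3$, and $\tau$ steps are all typical with probability at least $1/2$.

Select the $\lceil12\varepsilon R\rceil$ rounds of largest weight, whose total weight is at least $12\varepsilon$. Divide them chronologically into $J=\lceil12\varepsilon R/\tau\rceil$ phases of at most $\tau$ rounds each. All other rounds are idle.

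Draw independent tentative owners $\kappa_1,\dots,\kappa_{J+1}$ as above. Independently draw an index $I$, with $\Pr[I=i]=2^{-i}$ for $i\le J$ and $\Pr[I=J+1]=2^{-J}$. Let $\xi$ be the unit vector of $\kappa_I$. During phase $i$, perform steps for $\kappa_i$ with fresh randomness, and append $\min\{I,i\}$ to every signal.

Suppose that $I\ge i$. In phase $i$, every block assigns probability $1/2$ to the event $I=i$ and knows nothing about the later tentative owners. In a typical step, the forecasts therefore sum to at most $\frac12\cdot\frac23+\frac12=\frac56$.

With probability at least $4^{-J}$, we have $I=J+1$ and every step is typical. On this event, $\sum_k\bar\xi^k\le1-12\varepsilon/6=1-2\varepsilon$. Thus $V_R\ge4^{-J}\varepsilon^2/K$, and (2.12) gives

$$4^J\ge\frac{\varepsilon^2M}{260K^3\Lambda}.\tag{3.8}$$

We may assume $R\le\tau\varepsilon^{-1}\ln M$, since otherwise there is nothing to prove. Then

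$$K^3R/\varepsilon^2\le(K/\varepsilon)^4\ln M\le M^{1/2}\ln M,\qquad\ln(KRLM)=O(M^{1/4}).$$

The right side of (3.8) is therefore $\Omega(M^{1/4}/\ln M)$. For $M\ge M_0$, this gives $J-1=\Omega(\ln M)$. Since $J-1\le12\varepsilon R/\tau$, we conclude that $R=\Omega(T\varepsilon^{-1}\ln M)$. □

Under the hypotheses of Proposition 2, the coordination complexity of max–min resource sharing over all protocols is thus $\Theta(T\varepsilon^{-1}\ln M)$, and Algorithm $\mathcal A_-$ attains it.

## REFERENCES

[1] S. Aaronson, "The complexity of agreement", in *Proc. 37th ACM Symp. on Theory of Computing* (2005).

[2] N. Alon, N. Nisan, R. Raz, and O. Weinstein, "Welfare maximization with limited interaction", in *Proc. 56th IEEE Symp. on Foundations of Computer Science* (2015).

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization", arXiv:1506.01900 (2015).

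[4] S. Assadi, "Combinatorial auctions do need modest interaction", in *Proc. ACM Conf. on Economics and Computation* (2017).

[5] R.E. Barlow, D.J. Bartholomew, J.M. Bremner, and H.D. Brunk, *Statistical Inference under Order Restrictions* (Wiley, NY, 1972).

[6] M. Beiglböck and M. Nutz, "Martingale inequalities and deterministic counterparts", *Electronic J. Probability* 19 (2014).

[7] B. Birnbaum, N.R. Devanur, and L. Xiao, "Distributed algorithms via gradient descent for Fisher markets", in *Proc. ACM Conf. on Electronic Commerce* (2011).

[8] D. Blankenburg, "Resource sharing revisited: local weak duality and optimal convergence", in *Proc. 30th European Symp. on Algorithms* (2022).

[9] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs", arXiv:2611.30805 (2026).

[10] J.D. Geanakoplos and H.M. Polemarchakis, "We can't disagree forever", *J. Economic Theory* 28 (1982).

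[11] M.D. Grigoriadis and L.G. Khachiyan, "Coordination complexity of parallel price-directive decomposition", DIMACS Technical Report 94-19 (1994); *Math. Oper. Res.* 21 (1996).

[12] M.D. Grigoriadis, L.G. Khachiyan, L. Porkolab, and J. Villavicencio, "Approximate max-min resource sharing for structured concave optimization", *SIAM J. Optimization* 11 (2001).

[13] A. Jambulapati and K. Tian, "Revisiting area convexity: faster box-simplex games and spectrahedral generalizations", arXiv:2303.15627 (2023).

[14] P. Jennergren, "A price schedules decomposition algorithm for linear programming problems", *Econometrica* 41 (1973).

[15] P. Klein and N.E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms", *SIAM J. Computing* 44 (2015).

[16] K. Mount and S. Reiter, "The informational size of message spaces", *J. Economic Theory* 8 (1974).

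[17] D. Müller, K. Radke, and J. Vygen, "Faster min–max resource sharing in theory and practice", *Math. Programming Computation* 3 (2011).

[18] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices", *J. Economic Theory* 129 (2006).

[19] P. Sen and S. Venkatesh, "Lower bounds for predecessor searching in the cell probe model", *J. Computer and System Sciences* 74 (2008).

[20] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow", in *Proc. 49th ACM Symp. on Theory of Computing* (2017).

[21] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent", in *Advances in Neural Information Processing Systems* 24 (2011).

[22] H. Wang and A. Banerjee, "Bregman alternating direction method of multipliers", in *Advances in Neural Information Processing Systems* 27 (2014).
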